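# The asymptotic bias of tied eLU networks trained on log-spacings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Girard and Gobet estimate extreme quantiles by fitting an eLU network to all the log-spacings of a sample. Their theory concerns the existence of accurate weights. We ask which weights training finds. We consider heavy-tailed distributions whose log-quantile function has a one-signed power expansion, with $j$-th coefficient of order $1/j$ up to a logarithm. These include the Burr, generalized Pareto and Fréchet distributions. We study the least-squares fit over networks with tied inner weights and one-signed outer weights.

At every fixed width $K$, this fit overestimates the tail-index and the extreme quantiles. If $K\to\infty$ and $\limsup\sqrt K/\log n<1/(2\pi)$, the excess on the tail-index is $\exp(-(\pi+o(1))\sqrt K)$, whatever the first and second-order parameters. Almost all neurons then model the smallest observations. For every $K\ge(\log n)^2/(4\pi^2)$, log-quantiles with tail probabilities between $e^{-(\log n)^2}$ and $1/n$ are estimated at the rate $n^{-1/2}$ up to a logarithmic factor, with no threshold to select.

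**Keywords:** Extreme quantiles, bias reduction, neural networks, exponential sums, rational approximation

**MSC:** 62G32, 68T07, 41A20

## 1 Introduction

Quantiles beyond the sample maximum of a heavy-tailed variable are usually estimated by extrapolating from an intermediate order statistic [19]. The bias of this extrapolation can be reduced by modelling its leading term [4, 8, 10]. Allouche, Girard and Gobet [1] observed that higher-order terms can be written with exponential linear units (eLU), and proposed to remove many of them at once with a neural network. The idea was later extended to tail moments [2].

The theorems of [1] bound an infimum over the weights. The estimator, however, is trained on all the log-spacings, and most of these come from the bulk of the distribution. This raises a question which, to our knowledge, has not been addressed: *does training make the neurons remove the bias, and how much bias is left at width $K$?*

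We answer it for the squared loss, for tied networks with one-signed outer weights, and for the distributions (1)–(2) below. First, a fixed width always leaves a positive bias (Proposition 1 and Theorem 2). Second, until it reaches the sampling noise, this bias is $\exp(-(\pi+o(1))\sqrt K)$, because the network spends nearly all its width on the lower end of the sample (Theorem 3). Third, once $K\ge(\log n)^2/(4\pi^2)$, extreme quantiles are estimated at a nearly parametric rate, and extra neurons do not spoil it (Theorem 4). This rate is faster than the Hall–Welsh rate [11], which concerns a much larger class of distributions.

With no neuron, the fit is the least-squares estimator of [14, 17] applied to essentially the whole sample. The analysis of the neurons draws on approximation theory. The stationarity conditions for least-squares exponential sums go back to [15], and were studied for completely monotone and Markov functions in [3, 13]. Root-exponential errors and the counting argument behind their lower bounds originate with Newman [16]. We use a lemma of Ganelius [9], and the linear tapering of optimal poles is explained in [18]. Non-negative test functions are standard in the recovery of positive measures [7]. Deterministic extrapolation of completely monotone functions is studied in [6].

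These works treat approximation errors and worst-case stability. The new step here is to determine the sign and the sharp exponential order of the extrapolation error made by the empirical minimizer. A small training error alone gives no lower bound on that error.

Section 2 defines the model and the estimator. Sections 3 and 4 deal with fixed and increasing widths. Section 5 covers wide, trimmed and untied networks. All proofs are in the Appendix.

## 2 Training principle for log-spacing networks

Let $X_1,\dots,X_n$ be i.i.d. positive variables with quantile function $q$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put
$$Q(u)=\log q(1-u),\qquad u_i=i/n,\qquad Y_i=\log X_{n-i+1,n}.$$

**Heavy-tailed model.** We assume throughout that, for some $\gamma,r,A>0$ and $c_0\in\mathbb R$,
$$Q(u)=c_0+\gamma\log(1/u)-\sum_{j\ge1}a_ju^{jr},\qquad 0<u<1,\tag{1}$$
$$\frac1{Aj\log(j+1)}\le a_j\le\frac Aj,\qquad j\ge1.\tag{2}$$
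Here $\gamma$ is the tail-index and $\rho=-r$ is the second-order parameter. The first coefficients $a_j$ describe the upper tail, while the decay (2) reflects the divergence of $Q$ at the lower end. Table 1 gives examples.

| Distribution | $-uQ'(u)$ | $r$ | $ja_j$ |
|---|---|---|---|
| Burr | $\gamma/(1-u^r)$ | any | $\gamma/r$ |
| Generalized Pareto | $\gamma/(1-u^\gamma)$ | $\gamma$ | $1$ |
| Fréchet | $\gamma\int_0^1(1-u)^{-t}\,dt$ | $1$ | $\gamma\int_0^1t\prod_{i=2}^j\left(1-\frac{1-t}i\right)dt$ |
| Half-Cauchy | $\pi u/\sin(\pi u)$ | $2$ | $(1-2^{1-2j})\zeta(2j)$ |

Table 1: Distributions satisfying (1) and (2).

**Networks.** Let $\sigma(x)=e^x-1$ for $x\le0$. The network of [1] is
$$\tilde f(x_1,x_2)=w_0x_1+\sum_{l=1}^Kw_l^{(1)}\Big(\sigma(w_l^{(2)}x_1+w_l^{(3)}x_2)-\sigma(w_l^{(4)}x_2)\Big),\tag{3}$$
with $w_0\ge0$ and negative inner weights $w_l^{(2)},w_l^{(3)},w_l^{(4)}$. We call each summand a neuron. In [1], $K=J(J-1)/2$, where $J$ is the intended order of the bias correction. Given an anchor $k$, the estimator of $q(1-\alpha)$ is
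$$\hat q_k(1-\alpha)=X_{n-k+1,n}\exp\tilde f\big(\log(u_k/\alpha),\log(1/u_k)\big).\tag{4}$$
The squared loss in [1, Equation (30)] is proportional to
$$\sum_{1\le i<k\le n-1}\Big(Y_i-Y_k-\tilde f\big(\log(k/i),\log(n/k)\big)\Big)^2.\tag{5}$$

**Tied networks.** The network is *tied* if $w_l^{(2)}=w_l^{(3)}=w_l^{(4)}=-p_l$ for all $l$. With $m_l=-w_l^{(1)}$, one then has $\tilde f(\log(v/u),\log(1/v))=G(u)-G(v)$, where
$$G(u)=c+w_0\log(1/u)-\sum_{l=1}^Km_lu^{p_l}.\tag{6}$$
We call $G$ a *profile*. It is *positive* if $w_0\ge0$ and all $m_l\ge0$. Tied networks are additive along consecutive spacings, as true log-spacings are, and every truncation of (1) is a positive profile.

The untied weights of [1] come from combining a $J$-th order condition on $U(t)=q(1-1/t)$ with auxiliary functions that are exact powers [1, Equations (15) and (17)]. For $J\ge3$ these two assumptions are incompatible. They would give
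$$\log\frac{U(tz)}{U(t)}=\gamma\log z+c_2t^{\rho_2}\frac{z^{\rho_2}-1}{\rho_2}+c_2c_3t^{\rho_2+\rho_3}\big(R_3(z)+o(1)\big),$$
with $c_2c_3\neq0$, $R_3'(1)=0$ and $R_3'\not\equiv0$. Additivity along $t,tz,tzz'$ forces $R_3(zz')=R_3(z)+z^{\rho_2+\rho_3}R_3(z')$. Differentiating at $z'=1$ gives $R_3'\equiv0$, a contradiction. This is a further reason to study tied networks.

**Training.** For a tied network, (5) equals $(n-1)\min_c\sum_{i<n}(Y_i-G(u_i))^2$. We therefore let $\hat G$ be any minimizer of
$$\sum_{i=1}^{n-1}(Y_i-G(u_i))^2\quad\text{over positive profiles of width }K\text{ with }0<p_l\le n.\tag{7}$$
A minimizer exists. Indeed, write each neuron as $b_l(1-u^{p_l})/p_l$ up to a constant. This extends continuously to $p_l=0$, where it merges with the term in $w_0$, and the criterion is coercive in the linear parameters.

We estimate $\gamma$ by $\hat w_0$, and $q(1-\alpha)$ by $\hat q(1-\alpha)=\exp\hat G(\alpha)$. The residuals sum to zero, so $\hat q$ is the geometric mean of the estimators (4) over all anchors. The extrapolation error is measured by
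$$R_n=\sup\Big\{|\log\hat q(1-\alpha)-\log q(1-\alpha)|:\ e^{-(\log n)^2}\le\alpha\le1/n\Big\}.$$
Below, $C$ denotes a constant that may change from line to line. It depends on the distribution and on other fixed parameters, but never on $n$ or $K$.

## 3 Bias of a network of fixed width

To exponents $p_1,\dots,p_K$ we associate
$$B(s)=\prod_{l}\frac{s-p_l}{s+p_l+1},\qquad I(B)=\sum_{j\ge1}a_j\frac{jr}{(jr+1)^2}B(jr)^2.\tag{8}$$
Note that $|B|\le1$ on $[0,\infty)$ and $I(B)>0$. The population version of (7) is $\int_0^1(G-Q)^2$. Its stationary points can be described without any sign constraint.

**Proposition 1.** *Assume (1) and (2). Let $G$ be a profile with exponents $0<p_1<\dots<p_K$ and non-zero real weights $m_l$. If $G$ is a stationary point of $\int_0^1(G-Q)^2$ in all its parameters, then*
$$w_0-\gamma=\frac{I(B)}{B(0)^2}>0,\qquad m_l>0,\qquad p_l>lr\quad(l=1,\dots,K).$$

Thus the $l$-th neuron always decays faster than the $l$-th bias term, and the slope $w_0$ is always too large. The positive bias carries over to the trained network.

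**Theorem 2.** *Assume (1) and (2), and fix $K\ge1$ and $\delta\in(0,1/2)$. There is $b_K>0$ such that, with probability tending to one, the solution of (7) satisfies*
$$\hat w_0\ge\gamma+b_K\qquad\text{and}\qquad\frac{\hat q(1-\alpha)}{q(1-\alpha)}\ge\alpha^{-b_K/2}\quad\text{for all }\alpha\le1/n.$$
*The second inequality also holds for all $\hat q_k$ with $\delta n\le k\le(1-\delta)n$ simultaneously.*

In particular, no rule for choosing the anchor in $[3n/100,3n/4]$, the range used in [1], makes this estimator consistent.

## 4 Bias of a network of increasing width

Our main result gives the size of the bias and locates the neurons.

**Theorem 3.** *Assume (1) and (2). Let $K=K_n\to\infty$ with $\limsup\pi\sqrt K/\log n<1/2$, and let $\hat G$ solve (7).*

*(i) With probability tending to one,*
$$e^{-\pi\sqrt K-CK^{1/4}\sqrt{\log K}}\le\hat w_0-\gamma\le K^Ce^{-\pi\sqrt K},$$
$$\hat w_0-\gamma\le R_n\le(\log n)^Ce^{-\pi\sqrt K}.$$

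*(ii) The measure $\sum_l\hat m_l\delta_{\hat p_l}$ converges vaguely on $(0,\infty)$ to $\sum_ja_j\delta_{jr}$, in probability.*

*(iii) The empirical distribution of the $K$ numbers $\log(1+2\hat p_l)/\sqrt K$ converges weakly, in probability, to the distribution with density $(2\pi-x)/(2\pi^2)$ on $[0,2\pi]$.*

The constant $\pi$ depends on neither $\gamma$ nor $\rho$, although the lower-order factors may. With $K=J(J-1)/2$, the bias is $\exp(-(\pi/\sqrt2+o(1))J)$.

Part (ii) says that every fixed bias term is eventually learned, as [1] intended. Part (iii) says that a vanishing proportion of the neurons does this work. A typical neuron has an exponent $p=e^{x\sqrt K}$ with $x>0$, and $u^p$ is appreciable only on the lowest $O(n/p)$ observations. The width is used to fit the singularity of $Q$ at $u=1$.

## 5 Wide, trimmed and untied networks

The upper bounds need no restriction on the width, and they extend to two variants of (7).

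**Theorem 4.** *Assume (1) and (2), and fix $\delta\in(0,1)$. With probability tending to one, the following statements hold for all $K\ge1$.*

*(i) The solution of (7) satisfies*
$$R_n\le(\log n)^C\big(e^{-\pi\sqrt K}+n^{-1/2}\big).$$

*(ii) If the sum in (7) is restricted to $i\le\delta n$, then*
$$R_n\le(\log n)^C\big(\delta^{rK}+n^{-1/2}\big).$$

*(iii) Consider any network (3), tied or not, with all $w_l^{(1)}\le0$ and with a loss (5) no larger than that of the solution of (7). For all but at most $\delta n$ anchors $k$, the estimator $\hat q_k$ satisfies the bound in (i).*

By Theorems 3 and 4(i), if $K\sim\kappa(\log n)^2$ with $0<\kappa<1/(4\pi^2)$, then $R_n=n^{-\pi\sqrt\kappa+o_P(1)}$. For all $K\ge(\log n)^2/(4\pi^2)$, the error is at most $n^{-1/2}(\log n)^C$, and this requires no knowledge of $\rho$.

By (ii), discarding a fixed fraction of the smallest observations reduces the sufficient width from order $(\log n)^2$ to order $\log n$. For very wide networks we make no claim of consistency for $\hat w_0$, since a neuron with a tiny exponent can stand in for the linear term.

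## 6 Conclusion

In the model (1)–(2), least-squares training of a tied network with one-signed weights does remove the extrapolation bias, but only as the width grows. Below the noise level threshold of Theorem 3, the remaining bias is positive and equals $\exp(-(\pi+o(1))\sqrt K)$. This speed is set by the lower end of the distribution.

For untied networks we have proved only an upper bound. The absolute loss, early stopping and expansions with coefficients of both signs are not covered.

## A Proofs

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(0,1)$. We put $\langle f,g\rangle_n=n^{-1}\sum_{i<n}f(u_i)g(u_i)$, with norm $\|\cdot\|_n$, and $Y(u_i)=Y_i$. The sample size $n$ is always large.

For a profile $G$, let $\Delta=G-Q$ and
$$H(u)=-uG'(u)=w_0+\sum_lm_lp_lu^{p_l}.$$
If $G$ is positive, then $G$ is non-increasing and $H$ is non-decreasing, so $H(u)\log(v/u)\le G(u)-G(v)$ for $u<v$. Consequently, a bound on $\|G\|_{L^2(0,\delta)}$ bounds both $G$ and $H$ on each compact subinterval of $(0,\delta)$.

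**Test functions.** For $g\in L^2(0,1)$, put $g^*(s)=\int_0^1u^sg(u)\,du$. By Plancherel's theorem,
$$\|g\|_2^2=\frac1{2\pi}\int_{\mathbb R}|g^*(-\tfrac12+it)|^2\,dt,$$
and we also denote this quantity by $\|g^*\|^2$.

Let $\varphi$ be a rational function that vanishes at infinity and has its poles in $(-\infty,-1/2)$. By partial fractions, $\varphi=g^*$, where a pole of order $d$ at $-1-z$ contributes the functions $u^z(\log u)^i$, $i<d$, to $g$. Each factor $(s-z)/(s+z+1)$ has modulus one on the line $\Re s=-1/2$, and $\|1/(s+z+1)\|=(2z+1)^{-1/2}$.

Finally, define
$$\mathcal D(\psi)=(c-c_0)\psi(0)-(w_0-\gamma)\psi'(0)-\sum_lm_l\psi(p_l)+\sum_ja_j\psi(jr).$$
The series in (1) converges absolutely in $L^2(0,1)$, so
$$\Delta(u)=\mathcal D(s\mapsto u^s),\qquad\langle\Delta,g\rangle=\mathcal D(g^*).\tag{9}$$

**Proof of Proposition 1.** Stationarity makes $\Delta$ orthogonal to $1$, $\log u$, $u^{p_l}$ and $u^{p_l}\log u$. Let $\Pi(s)=\prod_l(s-p_l)$. By (9), $\mathcal D(\varphi)=0$ whenever
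$$\varphi(s)=\frac{P(s)}{(s+1)^2\prod_l(s+p_l+1)^2},\qquad\deg P\le2K+1.$$
Taking $P=s\Pi^2$ gives the formula for $w_0$. Taking $P=s^2\Pi^2/(s-p_l)^2$ gives $m_l\varphi(p_l)=\sum_ja_j\varphi(jr)>0$, so $m_l>0$.

If $p_1\le r$, take $P=s^2\Pi^2/(s-p_1)$. If some interval $(p_l,p_{l+1})$ contains no multiple of $r$, take $P=s^2\Pi^2/((s-p_l)(s-p_{l+1}))$. In both cases $\mathcal D(\varphi)=\sum_ja_j\varphi(jr)>0$, a contradiction. Hence $p_l>lr$ for all $l$. □

**Lemma 5.** *The event $\Omega_n=\{\|Y-Q\|_n\le n^{-1/2}\log n\}$ has probability tending to one. Moreover, for every positive profile and $3\le k\le n$,*
$$\int_0^{u_{k-1}}\Delta^2\le\frac Cn\Big(1+\sum_{i<k}\Delta(u_i)^2\Big),\qquad\|\Delta\|_n^2\le C\Big(\|\Delta\|_2^2+\frac1n\Big).\tag{10}$$

*Proof.* By (2), $0<-Q'(u)\le C/(u(1-u))$. Thus $Q$ is a Lipschitz function of $\log(u/(1-u))$. Put $d_i=1/i+1/(n-i)$, so that $\sum_id_i^2\le C$.

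The variable $Y_i$ is distributed as $Q(\Gamma/(\Gamma+\Gamma'))$, where $\Gamma,\Gamma'$ are independent gamma variables of shapes $i$ and $n+1-i$. Hence $\mathbb E(Y_i-Q(u_i))^2\le Cd_i$, and $\mathbb E\|Y-Q\|_n^2\le C\log n/n$. Markov's inequality gives the first claim.

For $i\le n-2$, the monotonicity of $G$ gives $|\Delta|\le|\Delta(u_i)|+|\Delta(u_{i+1})|+Cd_i$ on $[u_i,u_{i+1}]$. On $(0,u_1)$ we have
$$0\le G(u)-G(u_1)\le H(u_1)\log(u_1/u),\qquad H(u_1)\log2\le G(u_1)-G(u_2).$$
Therefore $|\Delta(u)|\le C(1+|\Delta(u_1)|+|\Delta(u_2)|)(1+\log(u_1/u))$ there. Integrating gives the first inequality in (10).

For the second, if $\Delta(u_i)\ge0$ then $\Delta\ge\Delta(u_i)-Cd_i$ on $[u_i-1/(2n),u_i]$. Otherwise $\Delta\le\Delta(u_i)+Cd_i$ on $[u_i,u_i+1/(2n)]$. Summing over $i$ concludes. □

We shall use Ganelius's lemma [9] (see also [12]). For each $\lambda>0$ there is $C_\lambda$ such that, for every $N\ge1$, some positive numbers $t_1,\dots,t_N$ satisfy
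$$\max_{0\le x\le1}x^\lambda\prod_{i=1}^N\Big|\frac{x-t_i}{x+t_i}\Big|\le C_\lambda e^{-\pi\sqrt{\lambda N}}.$$

**Lemma 6.** *There is a positive profile of width $K$, with exponents at most $n$, such that $\|\Delta\|_2\le C(\sqrt Ke^{-\pi\sqrt K}+n^{-1/2})$.*

*Proof.* Let $S=\min(n,e^{2\pi\sqrt K})$ and $\mu=\sum_{jr\le S}a_j\delta_{jr}$. The mass of $\mu$ is at most $C\sqrt K$. The terms of (1) with $jr>S$ have total $L^2$ norm at most $CS^{-1/2}$. This concludes the proof if $\mu$ has at most $K$ atoms, so assume it has more.

Apply Ganelius's lemma with $\lambda=1/4$, $N=K-1$, $x=1/(2s+1)$ and $t_i=1/(2z_i+1)$. We obtain $z_i>-1/2$ such that $B_0(s)=\prod_i(s-z_i)/(s+z_i+1)$ satisfies
$$B_0(s)^2\le Ce^{-\pi\sqrt K}\sqrt{2s+1},\qquad s\ge0.$$
For $K=1$, take $B_0=1$.

Let $\omega(s)=\prod_i(s+z_i+1)^2$. Gaussian quadrature for the measure $\mu/\omega$ provides a positive measure $\nu$ with $K$ atoms in $[r,S]$ that agrees with $\mu$ on all functions $P/\omega$ with $\deg P\le2K-1$. In particular, $\nu$ and $\mu$ have the same mass.

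Since $B_0(t)B_0(-1-t)=1$, the function $s\mapsto(1-B_0(s)^2B_0(t)^2)/(s+t+1)$ is of the form $P/\omega$. Hence $e(u)=\int u^s(\mu-\nu)(ds)$ satisfies
$$e^*(t)=B_0(t)^2\int\frac{B_0(s)^2}{s+t+1}(\mu-\nu)(ds).$$
Minkowski's inequality gives
$$\|e\|_2\le\int\frac{B_0(s)^2}{\sqrt{2s+1}}(\mu+\nu)(ds)\le C\sqrt Ke^{-\pi\sqrt K}.$$
The profile $G(u)=c_0+\gamma\log(1/u)-\int u^s\nu(ds)$ has the required properties. □

The next lemma turns a small fitting error into a small extrapolation error, at any width.

**Lemma 7.** *Fix $\delta\in(0,1)$, $\varepsilon_0>0$ and an integer $j_0\ge1$. Put $\theta=\delta/2$ and $S=(j_0+1/2)r$. Let $G$ be a positive profile with $\|\Delta\|_{L^2(0,\delta)}\le\varepsilon\le\varepsilon_0$. Then, with $\bar\varepsilon=C\varepsilon\log^C(2+1/\varepsilon)$,*
$$w_0-\gamma\le\bar\varepsilon,\tag{11}$$
$$|\mathcal D(s\mapsto\theta^s\psi(s))|\le\bar\varepsilon\,\|\psi\|_{C^2[0,S]}+C\sup_{s\ge S}|\psi(s)|\tag{12}$$
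*for every bounded $\psi\in C^2[0,\infty)$. In particular,*
$$|\Delta(\alpha)|\le\bar\varepsilon\log^2(1/\alpha)+C\alpha\qquad\text{for }\alpha\le\theta/e.\tag{13}$$

*Proof.* Write $\mathcal D_\theta(\psi)$ for the functional in (12). If $\varphi=g^*$, then $\mathcal D_\theta(\varphi)=\int_0^1\Delta(\theta u)g(u)\,du$, so $|\mathcal D_\theta(\varphi)|\le C\varepsilon\|\varphi\|$.

Choose an integer $M>j_0$ with $M\le C\log(2+1/\varepsilon)$ and $\sum_{j>M}a_j\theta^{jr}\le\varepsilon$. Let
$$B_M(s)=\prod_{j=1}^M\frac{s-jr}{s+jr+1}.$$
The function $\varphi=sB_M^2/(s+1)^2$ has norm one, takes values in $[0,1]$ on $[0,\infty)$, and vanishes at $0,r,\dots,Mr$. Since all $m_l\ge0$, we obtain $(w_0-\gamma)B_M(0)^2\le C\varepsilon$. As $B_M(0)^{-2}\le CM^{2/r}$, this proves (11).

The same argument applied to $\varphi_0=s^2B_M^2/(s+1)^3$ gives
$$\sum_lm_l\theta^{p_l}\varphi_0(p_l)\le C\varepsilon.\tag{14}$$

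Now let $D(s)=\prod_{j_0<j\le M}\big((s-jr)/(s+jr+1)\big)^2$. On $[0,S]$, the functions $D$ and $1/D$ and their first two derivatives are bounded by $CM^C$. Choose a polynomial $P$ of degree at most $2j_0+1$ such that
$$\varphi_1=\frac{DP}{(s+1)^{2j_0+2}}$$
matches $\psi$ and $\psi'$ at $0,r,\dots,j_0r$. The coefficients of $P$, and hence $\|\varphi_1\|$, are at most $CM^C\|\psi\|_{C^2[0,S]}$. We claim that, for $s\ge0$,
$$|\psi(s)-\varphi_1(s)|\le CM^C\|\psi\|_{C^2[0,S]}\,\varphi_0(s)+\mathbf 1_{s\ge S}\sup_{[S,\infty)}|\psi|.\tag{15}$$
On $[0,S]$, this follows from Taylor's formula at the nearest interpolation point, because $\varphi_0(s)\ge D(s)\operatorname{dist}(s,\{0,\dots,j_0r\})^2/C$. On $[S,\infty)$, it follows from $\varphi_0(s)\ge D(s)/(C(s+1))$.

The function $\psi-\varphi_1$ has a double zero at $0$, and $\sum_{p_l\ge S}m_l\theta^{p_l}\le H(\theta)/S\le C$. So (14), (15) and the choice of $M$ bound $|\mathcal D_\theta(\psi-\varphi_1)|$ by the right-hand side of (12). Adding $|\mathcal D_\theta(\varphi_1)|\le C\varepsilon\|\varphi_1\|$ proves (12).

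For (13), take $\psi(s)=(\alpha/\theta)^s$ and $j_0$ such that $S\ge1$. □

For $B$ as in (8) and $t\ge0$, put
$$\varphi_t(s)=\frac{s^2B(s)^2}{(s+1)^2}\,\frac{\sqrt{2t+1}}{s+t+1},\qquad I'(B)=\sup_{t\ge0}\sum_ja_j\varphi_t(jr).$$
Each $\varphi_t$ has norm one. In what follows, $\xi_n$ stands for $n^{-1/2}(\log n)^C$.

**Lemma 8.** *Let $\varepsilon_n=\sqrt Ke^{-\pi\sqrt K}+n^{-1/2}\log n$. On $\Omega_n$, the solution of (7) satisfies*
$$\|Y-\hat G\|_n+\|\hat G-Q\|_{L^2(0,1-1/n)}\le C\varepsilon_n.\tag{16}$$
*Suppose also that $K\le(\log n)^2$, and build $B$ on the distinct exponents $\hat p_l<n$ with $\hat m_l>0$. Then*
$$I(B)\le(\hat w_0-\gamma)B(0)^2+\xi_n,\qquad I'(B)\le C\varepsilon_n+\xi_n.\tag{17}$$

*Proof.* Comparing $\hat G$ with the profile of Lemma 6 and using (10) gives (16). From now on we drop the hats.

*Step 1: bounds on the weights.* By (16), $|G(1/2)|+H(1/2)\le C$. Hence $|G(u)|\le C\log(1/u)$ for $u\le1/2$, and $m_lp_l2^{-p_l}\le C$. On $\Omega_n$ we also have $\max_{i<n}|Y_i|\le C\log n$.

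Let $p_l>1$ and $m_l>0$. The function $G+m_lu^{p_l}$ is non-increasing, so it is at most $C\log n$ on the grid. Stationarity in $m_l$ reads $\langle Y-G,u^{p_l}\rangle_n=0$, which gives
$$m_l\|u^{p_l}\|_n^2\le C\log n\,\langle1,u^{p_l}\rangle_n.$$
For $p\le n$ we have $\langle1,u^p\rangle_n\le1/(p+1)$ and $\|u^p\|_n^2\ge(1-1/n)^{2p+1}/(2p+1)$. Therefore $m_l\le C\log n$ whenever $p_l>1$, while $m_lp_l\le C$ whenever $p_l\le1$.

It follows that the supremum norm and the total variation of $G$ on $[u_1,1]$ are at most $CK\log n$. The same holds for $\Delta$ on $[u_1,u_{n-1}]$. Outside this last interval, the $L^2$ norm of $\Delta$ is at most $\xi_n$. In particular, $\|\Delta\|_2\le C\varepsilon_n+\xi_n$.

*Step 2: the bound on $I'$.* The function $\varphi_t$ has a double zero at $0$ and vanishes at the exponents used in $B$. Thus (9) gives
$$\sum_ja_j\varphi_t(jr)\le\|\Delta\|_2+\sum_{p_l=n}m_l\varphi_t(n).$$
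Since $\varphi_t(n)\le(2n+1)^{-1/2}$, the second inequality in (17) follows.

*Step 3: the bound on $I$.* Let $V$ be the span of $1$, $\log u$, $u^p$ and $u^p\log u$, where $p$ ranges over the zeros of $B$. Let $g\in V$ be such that $g^*=sB^2/(s+1)^2$, so that $\|g\|_2=1$.

The optimality conditions say that $\langle G-Y,\log(1/u)\rangle_n\ge0$, and that $G-Y$ is orthogonal for $\langle\cdot,\cdot\rangle_n$ to the other generators of $V$. The coefficient of $\log(1/u)$ in $g$ is $-B(-1)^2<0$. Hence
$$\langle\Delta,g\rangle_n\le\langle Y-Q,g\rangle_n.\tag{18}$$

To pass from the grid to the integral, we use a pointwise inequality of the type found in [5]. Let
$$\chi(u)=u\max\{h(u)^2:h\in V,\ \|h\|_2\le1\}.$$
For $t\le1$, the map $h\mapsto\sqrt t\,h(t\,\cdot)$ preserves $V$ and does not increase the norm, so $\chi$ is non-decreasing. An orthonormal basis of $V$ shows that $\int_0^1\chi(u)\,du/u=\dim V\le2K+2$. Therefore $\chi(u)\log(1/u)\le2K+2$, and
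$$g(u)^2\le\frac{2K+2}{u(1-u)}.$$
Thus $\|g\|_n^2\le CK\log n$, and $|g|\le C\sqrt{Kn}$ on $[u_1,u_{n-1}]$. The function $ug'(u)$ belongs to $V$, so it has at most $2K+1$ zeros in $(0,1)$. The total variation of $g$ on $[u_1,u_{n-1}]$ is therefore at most $CK^{3/2}\sqrt n$.

The error of the Riemann sum for $\Delta g$ on $[u_1,u_{n-1}]$ is at most $1/n$ times the sum of its total variation and supremum norm, hence at most $\xi_n$. The two end intervals contribute at most $\xi_n$, by Step 1 and the Cauchy–Schwarz inequality. With (18), we get $\langle\Delta,g\rangle\le\xi_n$. Finally, (9) gives
$$\langle\Delta,g\rangle=I(B)-(w_0-\gamma)B(0)^2-\sum_{p_l=n}m_lg^*(n),$$
and $0\le g^*(n)\le1/n$. This proves the first inequality in (17). □

The last lemma shows that a product $B$ which is nearly optimal for the training error has too few spare zeros to make $I(B)$ much smaller.

**Lemma 9.** *Let $B$ be as in (8), with at most $K$ zeros $p_l>0$, and suppose that $I'(B)\le Ke^{-\pi\sqrt K}$. For $K$ large,*
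$$I(B)\ge e^{-\pi\sqrt K-CK^{1/4}\sqrt{\log K}}.$$
*Moreover, as $K\to\infty$, the measure $K^{-1}\sum_l\delta_{\log(1+2p_l)/\sqrt K}$ converges weakly to the distribution of Theorem 3(iii), uniformly over such $B$.*

*Proof.* Put $E=\pi\sqrt K$, $x=\log(1+2s)$ and $y_l=\log(1+2p_l)$. Then $-\log B(s)^2$ equals
$$\Phi(x)=2\sum_l\log\coth\frac{|x-y_l|}2\ge0.$$
Since $\int_{\mathbb R}\log\coth(|x|/2)\,dx=\pi^2/2$, we have
$$\int_{\mathbb R}\Phi\le E^2.\tag{19}$$

Let $E'=\min(2E,\log(1/I(B)))$ and $W(x)=\max(E-x/2,\,E'-x)$. Take an integer $i\in[2\log K,2E]$, and consider the block of $s$ for which $i\le x<i+1$. The points $jr$ in this block have $a_j\ge e^{-i}/(C\sqrt K)$, by (2). The bound on $I'(B)$ with $t=e^i$, together with $I(B)\le e^{-E'}$, gives
$$\sum_{jr\text{ in the block}}B(jr)^2\le CK^{3/2}e^ie^{-W(i)}.$$
So at most $Ce^i/K$ of these points satisfy $B^2>K^3e^{-W(i)}$.

The function $B^2$ is rational of degree at most $2K$. The part of the block where $B^2>K^3e^{-W(i)}$ is therefore a union of at most $2K+1$ intervals. Its length is at most $r(Ce^i/K+2K+1)\le Ce^i/K$, which corresponds to a measure at most $C/K$ in the variable $x$.

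Since $W$ is decreasing, it follows that $\Phi\ge W-3\log K$ on $[0,2E]$, outside a set of measure at most $C\log K$. On that interval $0\le W\le2E$, so
$$\int_0^{2E}(W-\Phi)_+\le C\sqrt K\log K.\tag{20}$$
A direct computation gives $\int_0^{2E}W=E^2+(E'-E)_+^2$. Combining this with (19) and (20) yields
$$(E'-E)_+^2\le C\sqrt K\log K.$$
For large $K$ this forces $E'<2E$, so $E'=\log(1/I(B))$ and the first claim follows.

Let $W_0(x)=(E-x/2)\mathbf 1_{[0,2E]}(x)$, whose integral is $E^2$. By (19) and (20),
$$\int|\Phi-W_0|=\int(\Phi-W_0)+2\int(W_0-\Phi)_+\le C\sqrt K\log K.$$
Now $\Phi/(\pi^2K)$ is the convolution of $K^{-1}\sum_l\delta_{y_l}$ with a fixed probability density. After rescaling $x$ by $\sqrt K$, this convolution becomes negligible, and $W_0/(\pi^2K)$ becomes the stated triangular density. □

In the remaining proofs we work on $\Omega_n$.

**Proof of Theorem 2.** Let $B$ be as in Lemma 8. One of the points $r,2r,\dots,(K+1)r$, say $s$, is at distance at least $r/2$ from all the zeros of $B$. Since $s+p+1\le|s-p|+2s+1$, the value $|B(s)|$ is bounded below by a positive number depending only on $K$ and $r$. Hence $I(B)\ge2b_K$ for some deterministic $b_K>0$. By (17) and $|B(0)|\le1$, we get $\hat w_0-\gamma\ge b_K$.

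The function $H$ associated with $\hat G$ is at least $\hat w_0$, and both $\hat G(1/2)$ and $\hat w_0$ are bounded. Thus $\hat G(\alpha)\ge\hat w_0\log(1/\alpha)-C$ for $\alpha\le1/2$, while $Q(\alpha)\le c_0+\gamma\log(1/\alpha)$. This gives the claim for $\hat q$.

Finally, $\log\hat q_k-\log\hat q=Y_k-\hat G(u_k)$. Both $Y$ and $\hat G$ are monotone with bounded norm $\|\cdot\|_n$, so this difference is bounded for $\delta n\le k\le(1-\delta)n$. □

**Proof of Theorem 3.** The condition on $K$ gives $K\le(\log n)^2$ and $e^{-\pi\sqrt K}\ge n^{-1/2+\eta}$ for some $\eta>0$. Hence $\varepsilon_n+\xi_n\le C\sqrt Ke^{-\pi\sqrt K}$.

The upper bounds in (i) follow from (16), (11) and (13). By (17), the product $B$ of Lemma 8 satisfies the hypothesis of Lemma 9. The resulting lower bound on $I(B)$ is much larger than $\xi_n$. So (17) and $|B(0)|\le1$ give $\hat w_0-\gamma\ge I(B)/2$, which is the required lower bound.

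Next, take $\alpha=e^{-(\log n)^2/2}$. Then
$$2R_n\ge\Delta(\alpha^2)-\Delta(\alpha)\ge(\hat w_0-\gamma)\log(1/\alpha)-\sum_ja_j\alpha^{jr}.$$
The last sum is at most $1/n$, so $R_n\ge\hat w_0-\gamma$. This completes (i).

For (ii), apply (12) to functions $\psi\in C^2$ with compact support in $(0,\infty)$, choosing $j_0$ so that the support lies in $(0,S)$. These test functions determine vague convergence of positive measures.

Part (iii) follows from Lemma 9. The limit there has mass one, so only $o(K)$ neurons are left out of $B$. □

**Proof of Theorem 4.** Part (i) follows from (16) and (13), since $\varepsilon_n\le C\log n\,(e^{-\pi\sqrt K}+n^{-1/2})$.

For (ii), compare the minimizer with the truncation of (1) after $\min(K,\lfloor n/r\rfloor)$ terms. The error of this truncation is at most $C(\delta^{rK}+\delta^n)$ on $(0,\delta]$. The first inequality in (10) then gives
$$\|\hat G-Q\|_{L^2(0,\delta/2)}\le C(\delta^{rK}+n^{-1/2}\log n),$$
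and (13) concludes.

For (iii), fix an anchor $k$. For $u\le u_k$, the function
$$G_k(u)=\log\hat q_k(1-u)=Y_k+\tilde f\big(\log(u_k/u),\log(1/u_k)\big)$$
is a positive profile, with exponents $-w_l^{(2)}$. By (16) and the assumption on the loss,
$$\sum_k\sum_{i<k}(Y_i-G_k(u_i))^2\le Cn^2\varepsilon_n^2.$$
By Markov's inequality, all but at most $\delta n$ anchors satisfy both $k\ge\delta n/2$ and $\sum_{i<k}(Y_i-G_k(u_i))^2\le Cn\varepsilon_n^2$. For these anchors, (10) gives $\|G_k-Q\|_{L^2(0,\delta/4)}\le C\varepsilon_n$, and (13) concludes. □

## References

[1] M. Allouche, S. Girard, and E. Gobet. Estimation of extreme quantiles from heavy-tailed distributions with neural networks. *Stat. Comput.*, 34, 2024. Equation numbers refer to the preprint of June 24, 2022.

[2] M. Allouche, S. Girard, and E. Gobet. Learning extreme expected shortfall and conditional tail moments with neural networks. Application to cryptocurrency data. *Neural Networks*, 182, 2025.

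[3] L. Baratchart, H. Stahl, and F. Wielonsky. Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory*, 108:53–96, 2001.

[4] J. Beirlant, G. Dierckx, Y. Goegebeur, and G. Matthys. Tail index estimation and an exponential regression model. *Extremes*, 2:177–200, 1999.

[5] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 316:39–60, 2000.

[6] H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[7] Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 395:336–354, 2012.

[8] A. Feuerverger and P. Hall. Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.*, 27:760–781, 1999.

[9] T. Ganelius. Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 2:129–145, 1976.

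[10] M. I. Gomes and D. Pestana. A sturdy reduced-bias extreme quantile (VaR) estimator. *J. Amer. Statist. Assoc.*, 102:280–292, 2007.

[11] P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084, 1984.

[12] A. P. Jang and S. Haber. Numerical indefinite integration of functions with singularities. *Math. Comp.*, 70:205–221, 2001.

[13] D. W. Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. *SIAM J. Numer. Anal.*, 16:801–818, 1979.

[14] M. Kratz and S. Resnick. The QQ-estimator and heavy tails. *Comm. Statist. Stochastic Models*, 12:699–724, 1996.

[15] L. Meier and D. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control*, 12:585–588, 1967.

[16] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

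[17] J. Schultze and J. Steinebach. On least squares estimates of an exponential tail coefficient. *Statist. Decisions*, 14:353–372, 1996.

[18] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 147:227–254, 2021.

[19] I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.*, 73:812–815, 1978.
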